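\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\sem}[1]{\llbracket #1 \rrbracket}
\newcommand{\LJ}{\textbf{LJ}}
\newcommand{\rs}[1]{{\vdash #1}}
\newcommand{\ls}[1]{{#1 \vdash}}
\newcommand{\opp}[1]{\overline{#1}}
\newcommand{\rl}[3]{\dfrac{#1}{#2}\,{\scriptstyle(#3)}}
\newcommand{\rR}{\mathrm{R}}
\newcommand{\rL}{\mathrm{L}}

\begin{document}
\title{Soundness of Differentiable Logics: A Short Proof by Positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A differentiable logic (DL) turns a specification into a real-valued function that can be optimised. \'Slusarz et al.\ proved that the first-order G\"odel, product and DL2 logics are sound: a formula that receives the top value is derivable in the sequent calculus \LJ. Their proof has 33 cases in three separate inductions, two of them mutual. We give one induction with three cases that serves all three logics. It shows that the classically correct verdict on a formula is always derivable and never has weight zero. The argument also covers disjunction, which the original proof omits, and shows that a formula with the top value is true. We read the definitions as the original proof uses them, and show by counterexamples why these conventions are needed.
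\end{abstract}

\section{Introduction}

Neural networks are often expected to satisfy a logical specification as well as to fit their data. \emph{Differentiable logics} (DLs)~\cite{dl2,krieken} make a specification usable in training by reading its connectives as operations on real numbers. A typical example is robustness of a network $f$ near an input $\hat{\mathbf x}$:
\[
\forall \mathbf x.\ \|\mathbf x-\hat{\mathbf x}\|\le\epsilon \;\Rightarrow\; \|f(\mathbf x)-f(\hat{\mathbf x})\|\le\delta .
\]
A DL gives such a formula $e$ a value $\sem e$, and training pushes this value towards $\sem\top$. We would like to know that the specification holds once that value is reached.

\'Slusarz, Komendantskaya, Daggitt, Stewart and Stark~\cite{ldl} introduced a first-order language, LDL, in which this question can be put for several DLs. Their main result is that G\"odel DL is \emph{sound}~\cite[Theorem~5.2]{ldl}, as are product DL and DL2~\cite[Theorems~D.1 and~5.3]{ldl}:
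\[
\text{if } \sem e=\sem\top, \text{ then } \rs e \text{ is derivable in \LJ.}
\]
To our knowledge theirs is the only proof of this first-order statement. The later formalisations~\cite{taming,foundation} leave quantifiers out.

That proof starts from the value of a formula and works down to its subformulae, which causes two problems. The first is that \emph{each connective has to be inverted at both ends of the scale}, because negation exchanges them. The second is that \emph{the derivation is read off the values, and so is built again for each logic}. The three inductions have 14, 14 and 5 cases, and rest on two further lemmas about comparisons.

In this paper we start from classical truth instead. Exactly one of the sequents $\rs e$ and $\ls e$ is true. In a fuzzy DL, give them the weights $\sem e$ and $1-\sem e$. We show that \emph{the true one is derivable and has positive weight}. If $\sem e=1$, the second has weight zero, so the first is the true one and soundness follows. Truth alone selects the derivation, and the only arithmetic in the inductive steps is that a minimum, maximum, sum or product is positive.

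The ingredients are known: Kalm\'ar's lemma~\cite{kalmar}, Smullyan's uniform notation~\cite{smullyan}, and a positivity argument of the kind used by Gr\"adel and Tannen~\cite{gt}. Our contribution is to combine them into a short proof for LDL, which assumes none of these results and no lemma of~\cite{ldl}. Section~\ref{sec:background} recalls the definitions. Sections~\ref{sec:unit}--\ref{sec:dl2} contain the whole proof, and Section~\ref{sec:scope} compares our statement with the original.

\section{Background}
\label{sec:background}

\subsection{Syntax of LDL Formulae}

LDL is a simply typed language with base types Real, Vec~$n$, Index~$n$ and Bool. A \emph{term} $t,u$ is any expression of type Real. It may involve networks, vectors, lambdas and let bindings, but we never look inside it. \emph{Formulae} are given by
\[
e,a,b ::= \top \mid \bot \mid t\bowtie u \mid \neg a \mid a\wedge b \mid a\vee b \mid a\Rightarrow b \mid \forall x{:}\tau.\,a \mid \exists x{:}\tau.\,a ,
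\]
where $\bowtie$ is one of $==,\neq,\le,\ge,<,>$, and $\tau$ is Real or Vec~$n$. As in~\cite[Appendix~D.2]{ldl}, a quantifier over Index~$n$ or Bool abbreviates the finite conjunction or disjunction of its instances. As in~\cite[Appendix~D.4]{ldl}, formulae of DL2 contain neither $\neg$ nor $\Rightarrow$.

LDL has a constant for every real number. Hence every element $d$ of $\mathbb R$ or $\mathbb R^n$ is named by a closed expression, which we also write $d$.

\subsection{Semantics of LDL Formulae}

We fix arbitrary semantic contexts: $N$ for the networks, $Q$ for the distributions of quantified variables, and $\Gamma$ for the free variables. We name the quantified variables apart from each other and from the free ones, and extend $\Gamma$ by giving each of them the value zero. Terms then denote real numbers, and substituting $d$ for $x$ has the same effect as assigning $d$ to $x$. Each formula is \emph{true} or \emph{false} in the ordinary classical sense, with quantifiers ranging over $\mathbb R$ or $\mathbb R^n$.

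\begin{figure}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
 & G\"odel & Product & DL2\\ \hline
domain & $[0,1]$ & $[0,1]$ & $[-\infty,0]$\\
$\top,\ \bot$ & $1,\ 0$ & $1,\ 0$ & $0,\ -\infty$\\
$\neg a$ & $1-\alpha$ & $1-\alpha$ & \\
$a\wedge b$ & $\min(\alpha,\beta)$ & $\alpha\beta$ & $\alpha+\beta$\\
$a\vee b$ & $\max(\alpha,\beta)$ & $\alpha+\beta-\alpha\beta$ & $-\alpha\beta$\\
$a\Rightarrow b$ & $\max(1-\alpha,\beta)$ & $1-\alpha+\alpha\beta$ & \\ \hline
$t==u$ & \multicolumn{2}{c|}{$1-\tanh|r-s|$} & $-|r-s|$\\
$t\le u$ & \multicolumn{2}{c|}{$1-\max(\tanh|r-s|,0)$} & $-\max(r-s,0)$\\
$t\neq u$ & \multicolumn{2}{c|}{$1-[r=s]$} & $-\xi\,[r=s]$\\ \hline
\end{tabular}
\caption{The three DLs of~\cite{ldl}. Here $\alpha,\beta,r,s$ are the values of $a,b,t,u$, the bracket $[\cdot]$ is an indicator, $\xi>0$ is fixed, and $0\cdot\infty=0$. The fuzzy clause for $\le$ is given as printed there; our proof also applies with $\tanh(r-s)$ in that clause.}
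\label{fig:sem}
\end{figure}

Figure~\ref{fig:sem} gives the \emph{value} $\sem e$ for connectives and comparisons. The comparison $t\ge u$ has the value of $u\le t$. A strict comparison has the value of the conjunction of its non-strict form with $t\neq u$. For quantifiers,
\[
\sem{\forall x.\,a}=\min_d\,\sem{a[d/x]},
\qquad
\sem{\exists x.\,a}=\max_d\,\sem{a[d/x]} .
\]
In~\cite{ldl} these are written as expectations concentrated at a global minimiser or maximiser, and are used in the proofs as the extrema above (see Section~\ref{sec:scope}). A formula thus has a value when the extrema met in evaluating it are attained. Soundness concerns only such formulae, so we consider no others. Their subformulae and instances have values too.

\subsection{Sequent Calculus \LJ}

The calculus of~\cite{ldl} is Gentzen's \LJ~\cite{gentzen} without cut, extended by two rules (Arith) that evaluate comparisons in the semantic context. Figure~\ref{fig:rules} lists the instances that we use. They have no side formulae, so the eigenvariable conditions hold vacuously. The two rules for $\vee$ are Gentzen's; they are not printed in~\cite{ldl}, and we use them only for formulae containing~$\vee$.

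\begin{figure}[ht]
\small
\begin{gather*}
\rl{}{\rs\top}{\top}\qquad
\rl{}{\ls\bot}{\bot}\qquad
\rl{\rs c}{\rs{t\bowtie u}}{\mathrm{Arith}\,\rR}\qquad
\rl{\ls c}{\ls{t\bowtie u}}{\mathrm{Arith}\,\rL}
\\[6pt]
\rl{\rs a\quad\rs b}{\rs{a\wedge b}}{\wedge\rR}\qquad
\rl{\ls{a_i}}{\ls{a_1\wedge a_2}}{\wedge\rL}\qquad
\rl{\ls a\quad\ls b}{\ls{a\vee b}}{\vee\rL}\qquad
\rl{\rs{a_i}}{\rs{a_1\vee a_2}}{\vee\rR}
\\[6pt]
\rl{\ls a}{\rs{\neg a}}{\neg\rR}\quad
\rl{\rs a}{\ls{\neg a}}{\neg\rL}\quad
\rl{\rs a\quad\ls b}{\ls{a\Rightarrow b}}{{\Rightarrow}\rL}\quad
\rl{a\vdash b}{\rs{a\Rightarrow b}}{{\Rightarrow}\rR}\quad
\rl{\ls a}{a\vdash b}{\mathrm W}\quad
\rl{\rs b}{a\vdash b}{\mathrm W}
\\[6pt]
\rl{\rs a}{\rs{\forall x.\,a}}{\forall\rR}\qquad
\rl{\ls{a[d/x]}}{\ls{\forall x.\,a}}{\forall\rL}\qquad
\rl{\ls a}{\ls{\exists x.\,a}}{\exists\rL}\qquad
\rl{\rs{a[d/x]}}{\rs{\exists x.\,a}}{\exists\rR}
\end{gather*}
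\caption{Instances of the rules of \LJ. In (Arith), $c$ is $\top$ if $t\bowtie u$ is true and $\bot$ otherwise.}
\label{fig:rules}
\end{figure}

\begin{definition}[Soundness~{\cite[Definition~5.1]{ldl}}]
A DL is \emph{sound} if, for every formula $e$ and all semantic contexts, $\sem e=\sem\top$ implies that $\rs e$ is derivable.
\end{definition}

\section{Using Positivity to Prove Soundness of DLs}

\subsection{Every connective is a conjunction on one side}
\label{sec:unit}

\begin{definition}[Unit sequent]
A \emph{unit sequent} $S$ is either $\rs e$, which is true when $e$ is true, or $\ls e$, which is true when $e$ is false. Its \emph{opposite} $\opp S$ has $e$ on the other side. In G\"odel and product DL its \emph{weight} is
\[
w(\rs e)=\sem e,\qquad w(\ls e)=1-\sem e .
\]
\end{definition}

Thus exactly one of $S$ and $\opp S$ is true, and $w(\opp S)=1-w(S)$. For each formula other than a comparison, Table~\ref{tab:unit} singles out one of its two unit sequents, $A$, together with a family of \emph{components} $A_i$.

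\begin{table}[ht]
\centering
\caption{The conjunctive side of each formula.}
\label{tab:unit}
\medskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|l|}
\hline
$A$ & Components $A_i$ & Rule for $A$ & From any one $\opp{A_i}$ to $\opp A$\\ \hline
$\rs\top$ & none & $\top$ & \\
$\ls\bot$ & none & $\bot$ & \\
$\rs{\neg a}$ & $\ls a$ & $\neg\rR$ & $\neg\rL$\\
$\rs{a\wedge b}$ & $\rs a$ and $\rs b$ & $\wedge\rR$ & $\wedge\rL$\\
$\ls{a\vee b}$ & $\ls a$ and $\ls b$ & $\vee\rL$ & $\vee\rR$\\
$\ls{a\Rightarrow b}$ & $\rs a$ and $\ls b$ & ${\Rightarrow}\rL$ & W, then ${\Rightarrow}\rR$\\
$\rs{\forall x.\,a}$ & $\rs{a[d/x]}$ for all $d$ & $\forall\rR$ & $\forall\rL$\\
$\ls{\exists x.\,a}$ & $\ls{a[d/x]}$ for all $d$ & $\exists\rL$ & $\exists\rR$\\ \hline
\end{tabular}
\end{table}

In every row, $A$ is true exactly when all the $A_i$ are true. Moreover,
\begin{equation}
\label{eq:weight}
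w(A)\text{ is an attained minimum or a finite product of the numbers }w(A_i)\in[0,1],
\end{equation}
where the empty product is $1$. This restates the semantics, since $1-\max_i\gamma_i=\min_i(1-\gamma_i)$ and
\[
1-(\alpha+\beta-\alpha\beta)=(1-\alpha)(1-\beta),\qquad 1-(1-\alpha+\alpha\beta)=\alpha(1-\beta).
\]

\subsection{G\"odel and product DL are sound}

\begin{lemma}[Positivity]
\label{lem:main}
Every true unit sequent $S$ is derivable and has $w(S)>0$.
\end{lemma}

\begin{proof}
We use induction on the number of connectives and quantifiers of $S$ outside its terms.

\textbf{Base Case.} Suppose the formula of $S$ is a comparison. Then (Arith) derives $S$ from the axiom $\rs\top$ or $\ls\bot$.

For the weight, we need a true comparison to have value above $0$ and a false one to have value below $1$. The value of $\neq$ is its truth value. The values of $==,\le,\ge$ are always positive, as $\tanh<1$, and equal $1$ only if the comparison holds. A strict comparison is false with value $0$ when $r=s$, and otherwise agrees with its non-strict form in both truth and value.

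\textbf{Inductive Case 1.} Suppose $S=A$ in some row of Table~\ref{tab:unit}, so that all the $A_i$ are true. The premises of the rule for $A$ are then true. Indeed, they are the $A_i$ themselves, except that a quantifier rule has one premise with $x$ free, whose truth is that of the component with $d=\Gamma[x]$. By induction the premises are derivable, and hence so is $A$.

By induction every $w(A_i)$ is positive, so $w(A)>0$ by~\eqref{eq:weight}.

\textbf{Inductive Case 2.} Suppose $S=\opp A$, so that some $\opp{A_i}$ is true. By induction it is derivable, and the last column of the table derives $\opp A$.

By~\eqref{eq:weight} we have $w(A)\le w(A_i)$, so $w(\opp A)\ge w(\opp{A_i})$, which is positive by induction.
\end{proof}

\begin{theorem}[Soundness of G\"odel and product DL]
\label{th:fuzzy}
If $\sem e=1$, then $e$ is true and $\rs e$ is derivable. If $\sem e=0$, then $e$ is false and $\ls e$ is derivable.
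\end{theorem}

\begin{proof}
In either case the sequent $S$ to be derived has $w(\opp S)=0$. By Lemma~\ref{lem:main}, $\opp S$ is not true. So $S$ is true, and by the same lemma it is derivable.
\end{proof}

\begin{example}[Positive weight need not be full weight]
The sequent $\rs{\neg(5\le 3)}$, used in~\cite{ldl} to show incompleteness, is true and has weight $\tanh 2$. So the bound $w(S)>0$ in Lemma~\ref{lem:main} cannot be replaced by $w(S)=1$.
\end{example}

\subsection{DL2 is sound}
\label{sec:dl2}

Only the weights change.

\begin{theorem}[Soundness of DL2]
\label{th:dl2}
If $\sem e=0$ in DL2, then $e$ is true and $\rs e$ is derivable.
\end{theorem}

\begin{proof}
Put $w(\rs e)=1$ and $w(\ls e)=-\sem e\in[0,\infty]$. The proof of Lemma~\ref{lem:main} used weights only in the second paragraph of each case, and these need checking only for a true sequent $S$ of the form $\ls e$. As $\neg$ and $\Rightarrow$ are absent, the smaller sequents in those paragraphs also have their formula on the left.

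In the base case, a false comparison has negative value by Figure~\ref{fig:sem}; if it is strict, one of its two non-positive summands is negative. In Case~1, $e$ is $\bot$, a disjunction or an existential formula, so $w(S)$ is $\infty$, or a product or attained minimum of positive weights. In Case~2, $e$ is a conjunction or a universal formula, so $w(S)$ is a sum or maximum of weights of which one is positive.

Hence Lemma~\ref{lem:main} holds for DL2. If $\sem e=0$, then $w(\ls e)=0$, so $\rs e$ is true and derivable.
\end{proof}

\subsection{The conventions do not weaken the theorem}
\label{sec:scope}

The proof is now complete. At three points the printed definitions of~\cite{ldl} need an interpretation, and in each we have followed the original proof.

\textbf{Quantifiers.} Whatever the expectations in~\cite{ldl} are taken to mean, Inductive Cases~4 and~5 of its Appendix~D.2 assume the following about them. A universal formula has value $1$ only if all its instances do, and value $0$ only if some instance does; dually for an existential formula. The contrapositives are exactly what Lemma~\ref{lem:main} uses in the quantifier rows. For DL2, both proofs need only the assumptions about the top value. Our argument therefore applies to every reading of the quantifiers that supports the original one.

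\textbf{Open comparisons.} The original proof applies (Arith) to comparisons containing an eigenvariable, and so does ours. This makes the calculus permissive: with $\Gamma[x]=0$ it derives the false formula $\forall x.\ x==0$. Our additional conclusion that $e$ is true is therefore a real strengthening. One may also replace $(\forall\rR)$ and $(\exists\rL)$ by the infinitary rules whose premises are all the $A_i$. Every rule in Figure~\ref{fig:rules} then preserves truth, and our proof still applies, without the exception in Case~1.

\textbf{Atoms.} The grammar in~\cite{ldl} admits any application of type Bool as an atom, whereas its proof treats only $\top$, $\bot$ and comparisons. If expressions are identified up to $\beta$-reduction and the unfolding of let bindings and finite quantifiers, our theorems cover every Boolean expression with no free variable of result type Bool. Such an expression has a normal form, as every simply typed term does~\cite{su}. The head of this normal form must be a truth constant, connective, quantifier or comparison, so inductively it is a formula in our sense.

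\begin{proposition}[Need for the conventions]
\label{prop:need}
G\"odel DL becomes unsound under any one of the following changes:
\begin{enumerate}
\item the expectations are read literally, as limits of unnormalised integrals over shrinking balls;
\item minima and maxima are replaced by infima and suprema;
\item (Arith) is forbidden on comparisons containing an eigenvariable;
\item arbitrary applications of type Bool are admitted as atoms;
\item finite quantifiers are not unfolded in derivations;
\item the rules for $\vee$ are left out.
\end{enumerate}
\end{proposition}

\begin{proof}
Appendix~\ref{app:need} gives a counterexample for each change.
\end{proof}

\section{Conclusions, Related and Future Work}

\paragraph{Conclusions.}
Soundness of G\"odel DL, product DL and DL2 follows from one fact: a true unit sequent is derivable and has positive weight. The proof is still a structural induction, and Table~\ref{tab:unit} still has to be checked against the rules. But that check is made once for all three logics, and neither a mutual induction nor an inversion of the real-valued connectives remains.

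\paragraph{Soundness of DLs.}
The theorems, and the use of $\ls e$ alongside $\rs e$, are due to \'Slusarz et al.~\cite{ldl}, whose proof is the closest to ours. Fischer et al.~\cite{dl2} showed that a quantifier-free DL2 constraint has zero loss exactly when it holds, using the same facts about sums and products as Theorem~\ref{th:dl2}. Affeldt et al.~\cite{taming} mechanised soundness relative to Boolean semantics for the quantifier-free language, by induction with inversion lemmas. Their sequel~\cite{foundation} studies hypersequent calculi, also without quantifiers.

\paragraph{Deriving true formulae.}
The derivability half of Lemma~\ref{lem:main} is Kalm\'ar's argument~\cite{kalmar}, extended to quantifiers as in the usual completeness proof for the $\omega$-rule~\cite{schutte}. Table~\ref{tab:unit} is Smullyan's classification of signed formulae~\cite{smullyan}, with the conjunctive and universal types merged.

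\paragraph{Positivity in quantitative semantics.}
Gr\"adel and Tannen~\cite[Propositions~9 and~10]{gt} show that a sentence true in a finite structure has non-zero value under any interpretation in a positive semiring that defines the structure. The weight half of Lemma~\ref{lem:main} is the same idea. Their result does not apply directly, since our domains are infinite and the connectives of product DL do not form a semiring. Capucci et al.~\cite{qll} relate positive quantitative provability to ordinary provability in linear logic, and prove a quantitative adequacy theorem for propositional specifications in a different DL.

\paragraph{Future work.}
Our proof has not been mechanised. It may offer a short route to adding quantifiers to the formalisation in~\cite{taming}.

\appendix

\section{Proof of Proposition~\ref{prop:need}}
\label{app:need}

This appendix is not used in the proof of soundness. In each case we give a formula $e$ of G\"odel value $1$ such that $\rs e$ is not derivable. The full calculus of~\cite{ldl} has no cut, and each of its initial sequents has $\top$ on the right, $\bot$ on the left, or convertible formulae on the two sides. We read a supposed derivation upwards from $\rs e$.

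\textbf{Case 1.} The integral of a probability density over a ball tends to $0$ with the radius. So $\forall x{:}\mathrm{Real}.\,\top$ has value $0$, and its negation $e$ has value $1$. Only $e$ can occur on the right, and only $\forall x.\,\top$ and $\top$ on the left, so no initial sequent is reached.

\textbf{Case 2.} Let $e$ be $\exists x.\,\exists y.\ (x\times y==1)\wedge(x==0)$. The instance $x=1/n$, $y=n$ has value $1-\tanh(1/n)$, so the supremum is $1$. In a derivation the left side stays empty, and only $(\exists\rR)$, $(\wedge\rR)$, (Arith~R), $(\top)$ and weakening can occur. All of these preserve truth, but $e$ is false.

\textbf{Case 3.} Let $e$ be $\forall x.\ x==x$. The left side stays empty, and $\top$ could appear on the right only through the forbidden use of (Arith).

\textbf{Case 4.} Let $e$ be $P\,0$, where $\Gamma$ interprets the variable $P:\mathrm{Real}\to\mathrm{Bool}$ as the constant function~$1$. Only weakening applies to $\rs e$, and it leads to no initial sequent.

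\textbf{Case 5.} Let $e$ be $\forall p{:}\mathrm{Bool}.\ p\vee\neg p$. Its instances at $\top$ and $\bot$ both have value $1$. Above $\rs e$ there can only be $\rs{p\vee\neg p}$, $\rs p$, $\rs{\neg p}$, $\ls p$ and the empty sequent, none of which is initial.

\textbf{Case 6.} Let $e$ be $\top\vee\top$. As in Case~4, only weakening applies. \qed

\end{document}
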